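# A short proof of the sample complexity of classical shadows for pure states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grier, Pashayan, and Schaeffer showed that $\tilde\Theta(\sqrt B/\epsilon+1/\epsilon^2)$ jointly measured copies of a pure state are necessary and sufficient to predict an observable to within $\epsilon$, when the observable satisfies $\|O\|=1$ and $\operatorname{Tr}(O^2)\le B$ and is revealed after the measurement. We give a short, self-contained proof. The new part is the proof of the lower bound. Earlier proofs combine hypercontractivity with either communication complexity or Schur–Weyl duality. Ours uses the Cauchy–Schwarz inequality and the fact that the tensor moments of a Wishart matrix are nonnegative combinations of permutation operators. The upper bound takes one Gaussian integral. The two bounds match up to constants, including in their dependence on the failure probability.

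## 1 Introduction

Why does an observable cost more to estimate when it is named only after the state has been measured? If an observable $O$ of norm one is known in advance, then $\mathcal O(\epsilon^{-2})$ copies of a state $\rho$ determine $\operatorname{Tr}(O\rho)$ to within $\epsilon$. In the classical shadows setting of Huang, Kueng, and Preskill [1], the measurement comes first, and the cost grows with a bound $B$ on $\operatorname{Tr}(O^2)$. For joint measurements on a $d$-dimensional pure state, Grier, Pashayan, and Schaeffer [2] proved that the cost is $\tilde\Theta(\sqrt B/\epsilon+1/\epsilon^2)$ copies, provided $B\le\epsilon d$.

Their upper bound computes two moments of Hayashi's measurement [3] by counting permutations, and then takes a median over batches. These moments were later rederived in [4, 5]. Their lower bound needs much more. Following Gosset and Smolin [6], it starts from the communication lower bound for Boolean Hidden Matching [7], which is proved using hypercontractivity. Yao's principle and a message compression theorem [8] turn this into a bound on information. Holevo's theorem then turns information into copies, at the price of a logarithm.

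Both bounds have since been sharpened. The upper bound with optimal dependence on the failure probability follows from a concentration inequality of Pelecanos et al., as explained in [9, Sections 1 and 3]. Svetlichnyy [9] proved the matching lower bound, as part of a theorem that also covers mixed states and many observables. That proof transfers Gaussian hypercontractivity to the Grassmannian and controls the measurement through Schur–Weyl duality.

We show that a second moment calculation suffices for pure states. Suppose we measure $m$ copies of a vector and are then asked whether it lies in the column space of a Gaussian matrix $G$. After a reweighting, the likelihood of each outcome is linear in $(GG^\dagger)^{\otimes m}$. Its second moment is therefore controlled, for every measurement at once, by the norm of $\mathbb E(GG^\dagger)^{\otimes 2m}$. The triangle inequality bounds this norm.

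Several ingredients come from earlier work. The question just posed is a version of the vector-in-subspace problem [10, 11]. Bounding a second moment by doubling the registers is a familiar step in quantum lower bounds (see, e.g., [12]), and the permutation expansion of Wishart moments is classical [13]. We obtain the factor $1/\epsilon$ by superposing the hard state with a fixed vector, as Anshu, Landau, and Liu [14] did for inner product estimation. For the upper bound we claim only a compact presentation. Gaussian joint measurements appear in the work of Nayak and Zhou [15] and of Rubin [16], and the latter also bounds their exponential moments.

### 1.1 The classical shadows task

We use the model of [2]. Throughout, $d\ge2$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

**Definition 1.** For $1\le B\le d$, let $\mathrm{Obs}(B)$ be the set of Hermitian $d\times d$ matrices $O$ with $\|O\|=1$ and $\operatorname{Tr}(O^2)\le B$.

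There are no such matrices when $B<1$.

**Definition 2 (Classical shadows task).** An $s$-copy protocol is a pair of randomized algorithms.

- **Measurement:** $\mathcal A_{\rm meas}$ applies a POVM $\{M_z\}$ to $\rho^{\otimes s}$ and outputs the bit string $z$.
- **Estimation:** $\mathcal A_{\rm est}$ receives $z$ and $O\in\mathrm{Obs}(B)$ and outputs a real number $E$. As usual, its output distribution depends measurably on $O$.

We write $\mathsf{Shadows}(B,\epsilon,\delta)$ for the least $s$ such that some $s$-copy protocol achieves
$$\Pr\big[\,|E-\operatorname{Tr}(O\rho)|<\epsilon\,\big]\ge1-\delta$$
for every pure state $\rho$ and every $O\in\mathrm{Obs}(B)$.

### 1.2 Summary of results

We prove the main theorem of [2] in its sharp form.

**Theorem 3.** *For $1\le B\le d$ and $0<\epsilon,\delta\le1/3$,*
$$\mathsf{Shadows}(B,\epsilon,\delta)=\Theta\left(\frac{\sqrt{B\log(1/\delta)}}{\epsilon}+\frac{\log(1/\delta)}{\epsilon^2}\right),$$
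*with absolute implied constants.*

For constant $\delta$, this is the theorem of [2] without the logarithmic loss and without the hypothesis $B\le\epsilon d$. It also implies both of the $\delta$-dependent joint measurement bounds stated there. Any lower bound needs some cap on $\epsilon$, and ours includes the range $\epsilon\le1/4$ in which the reduction of [2] operates.

Section 3 proves the upper bound, and Section 4 proves the lower bound. Neither relies on a result from the works discussed above.

## 2 Preliminaries

Logarithms are natural, $e_1,e_2,\dots$ are the standard basis vectors, and
$$n^{\overline k}:=n(n+1)\cdots(n+k-1),\qquad n^{\overline 0}:=1.$$
For $\pi\in\mathrm S_k$, let $W_\pi$ be the unitary that permutes $k$ tensor factors according to $\pi$. The projector onto the symmetric subspace is $\Pi^{(k)}=\frac1{k!}\sum_\pi W_\pi$.

A *standard Gaussian vector* in $\mathbb C^n$ has density $\pi^{-n}e^{-\|g\|^2}$. We need two textbook properties of such vectors (see, e.g., [17]).

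**Fact 4.** *Let $g$ be a standard Gaussian vector in $\mathbb C^n$.*

*(a) The direction $g/\|g\|$ is independent of $\|g\|$, and $\mathbb E\|g\|^{2k}=n^{\overline k}$.*

*(b) $\mathbb E(gg^\dagger)^{\otimes k}=\sum_{\pi\in\mathrm S_k}W_\pi=k!\,\Pi^{(k)}$.*

*Proof.* The density is radial, and $\|g\|^2$ has the Gamma distribution of shape $n$. This gives (a). For (b), the coordinates of $g$ are independent, and each coordinate $\xi$ satisfies $\mathbb E\,\xi^a\bar\xi^{\,b}=a!$ if $a=b$, and $0$ otherwise. So for tuples $i,j\in[n]^k$, the $(i,j)$ entry of either side counts the permutations that carry $j$ to $i$. ∎

We also use the Taylor estimates
$$-\log(1-x)\le x+x^2,\qquad \frac1{1-x}\le1+x+2x^2\qquad(|x|\le1/2).\tag{1}$$

## 3 Joint Measurement Upper Bound

**Theorem 5.** *Let $0<\epsilon,\delta\le1$ and $\ell=\log(2/\delta)$. Then*
$$\mathsf{Shadows}(B,\epsilon,\delta)\le\left\lceil\frac{6\sqrt{B\ell}}{\epsilon}+\frac{64\,\ell}{\epsilon^2}\right\rceil .$$

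The protocol makes a single measurement on all of its copies.

**Definition 6.** The *Gaussian measurement* on $s$ copies has outcomes $g\in\mathbb C^d$, with POVM elements
$$\frac{(gg^\dagger)^{\otimes s}}{s!}\,\pi^{-d}e^{-\|g\|^2}\,\mathrm dg .$$
By Fact 4(b), these integrate to $\Pi^{(s)}$. We complete the POVM with $I-\Pi^{(s)}$, an outcome that has probability zero on copies of a pure state.

> **Algorithm 1 ($\mathcal A_{\rm meas}$).** Apply the Gaussian measurement to $\rho^{\otimes s}$, and set $\hat\rho=(gg^\dagger-I)/s$. Round $\hat\rho$ to a Hermitian matrix $\tilde\rho$ with entries in $\mathbb Q+i\mathbb Q$, moving it by at most $\epsilon/2$ in trace norm. Output $\tilde\rho$ as a bit string.
>
> **Algorithm 2 ($\mathcal A_{\rm est}$).** Given $\tilde\rho$ and $O$, output $\operatorname{Tr}(O\tilde\rho)$.

### 3.1 Analysis

The moment generating function of the estimate has a closed form.

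**Lemma 7.** *Let $g$ be the outcome of the Gaussian measurement on $s$ copies of $\rho=\psi\psi^\dagger$. For $O\in\mathrm{Obs}(B)$ and $|t|\le1/2$, put $\Sigma=(I-tO)^{-1}$. Then*
$$\mathbb E\,e^{t\,g^\dagger Og}=\det(\Sigma)\,(\psi^\dagger\Sigma\psi)^s .$$

*Proof.* The matrix $\Sigma$ is positive definite. The substitution $g=\Sigma^{1/2}h$ has real Jacobian $\det\Sigma$, so
$$\mathbb E\,e^{t\,g^\dagger Og}=\frac1{s!\,\pi^d}\int|\psi^\dagger g|^{2s}e^{-g^\dagger\Sigma^{-1}g}\,\mathrm dg=\frac{\det\Sigma}{s!}\,\mathbb E\,|\psi^\dagger\Sigma^{1/2}h|^{2s},$$
where $h$ is a standard Gaussian vector. The scalar $\psi^\dagger\Sigma^{1/2}h$ is a complex Gaussian of variance $\psi^\dagger\Sigma\psi$. Hence the last expectation is $s!\,(\psi^\dagger\Sigma\psi)^s$. ∎

*Proof of Theorem 5.* Applying (1) to the eigenvalues of $tO$ gives
$$\log\det\Sigma\le t\operatorname{Tr}(O)+t^2B,\qquad \log(\psi^\dagger\Sigma\psi)\le\psi^\dagger\Sigma\psi-1\le t\,\psi^\dagger O\psi+2t^2 .$$
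By Lemma 7, the scaled error
$$X:=s\operatorname{Tr}\big(O(\hat\rho-\rho)\big)=g^\dagger Og-\operatorname{Tr}(O)-s\,\psi^\dagger O\psi$$
therefore satisfies $\mathbb E\,e^{tX}\le e^{t^2(B+2s)}$ for $|t|\le1/2$. Apply Markov's inequality to $e^{tX}$ with $t=\pm s\epsilon/(4(B+2s))$, which lies in this range. We get
$$\Pr\big[|X|\ge s\epsilon/2\big]\le2\exp\left(-\frac{s^2\epsilon^2}{16(B+2s)}\right).$$
For the stated number of copies, $s^2\epsilon^2\ge\max\{32B\ell,\,64s\ell\}\ge16(B+2s)\ell$, so this probability is at most $\delta$. Rounding changes the estimate by at most $\epsilon/2$. ∎

### 3.2 Discussion

The direction of $g$ is the outcome of Hayashi's measurement, and $\|g\|^2$ is an independent Gamma variable with mean $d+s$. Replacing $\|g\|^2$ by its mean recovers the estimator of [2]. The random length carries no information about the state, but keeping it makes the integral in Lemma 7 Gaussian. This removes the need for permutation counting and for medians.

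## 4 Joint Measurement Lower Bound

**Theorem 8.** *For $1\le B\le d$ and $0<\epsilon,\delta\le1/3$,*
$$\mathsf{Shadows}(B,\epsilon,\delta)=\Omega\left(\frac{\sqrt{B\log(1/\delta)}}{\epsilon}+\frac{\log(1/\delta)}{\epsilon^2}\right).$$

The median of a constant number of independent runs reduces a failure probability of $1/3$ to $1/100$. So throughout this section we assume $\delta\le1/100$ and $\epsilon\le1/3$, and we write $L=\log(1/\delta)$.

We treat the two terms separately. The term $L/\epsilon^2$ comes from the usual comparison of two states, as in [2]. The term $\sqrt{BL}/\epsilon$ comes from a random subspace.

### 4.1 $\Omega(\epsilon^{-2}\log(1/\delta))$ lower bound

**Theorem 9.** $\mathsf{Shadows}(B,\epsilon,\delta)\ge L/(16\epsilon^2)$.

*Proof.* Take a valid $s$-copy protocol, and let
$$O=e_1e_1^\dagger,\qquad\psi_\pm=\sqrt{\tfrac12\pm\epsilon}\;e_1+\sqrt{\tfrac12\mp\epsilon}\;e_2,\qquad u_\pm=\psi_\pm^{\otimes s}.$$
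Let $T$ be the POVM element for the event $E>1/2$. Since $\psi_\pm^\dagger O\psi_\pm=\frac12\pm\epsilon$, both $u_-^\dagger Tu_-$ and $u_+^\dagger(I-T)u_+$ are at most $\delta$. As $0\preceq T\preceq I$, it follows that
$$(1-4\epsilon^2)^{s/2}=u_+^\dagger u_-\le\|Tu_-\|+\|(I-T)u_+\|\le2\sqrt\delta .$$
Squaring and using (1), we obtain $e^{-8\epsilon^2s}\le4\delta\le\sqrt\delta$. Thus $8\epsilon^2s\ge L/2$. ∎

### 4.2 $\Omega(\epsilon^{-1}\sqrt{B\log(1/\delta)})$ lower bound

We first show that about $\sqrt r$ copies of a vector are needed to recognize that it lies in an $r$-dimensional subspace revealed after the measurement. We then give this vector weight $2\epsilon$ inside a larger state. In effect, $s$ copies of that state supply only about $2\epsilon s$ copies of the vector.

#### 4.2.1 Testing a hidden subspace

Fix $1\le r\le n$, and let $g_0,g_1,\dots,g_r$ be independent standard Gaussian vectors in $\mathbb C^n$. Let $G$ be the matrix with columns $g_1,\dots,g_r$. Let $P$ be the projector onto its column space, which has dimension $r$ almost surely. Finally, set
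$$K=GG^\dagger=\sum_{j=1}^r g_jg_j^\dagger .$$

**Definition 10 (Hidden subspace test).** In the *planted* experiment, $\phi=g_1/\|g_1\|$. In the *null* experiment, $\phi=g_0/\|g_0\|$. An *$m$-copy test* measures $\phi^{\otimes m}$ with a POVM $\{M_z\}$ that does not depend on $P$. It then learns $P$ and accepts with some probability $a_z(P)\in[0,1]$.

The only estimate we need about $K$ is the following.

**Lemma 11.** $\|\mathbb E\,K^{\otimes k}\|\le r^{\overline k}$ *for every $k\ge0$.*

*Proof.* Expand $K^{\otimes k}$ into the terms $g_{j_1}g_{j_1}^\dagger\otimes\cdots\otimes g_{j_k}g_{j_k}^\dagger$. By independence and Fact 4(b), the expectation of such a term is the sum of $W_\pi$ over the permutations that preserve the tuple $(j_1,\dots,j_k)$. Hence $\mathbb E\,K^{\otimes k}=\sum_\pi c_\pi W_\pi$ with all $c_\pi\ge0$. Each $W_\pi$ has norm one and fixes $e_1^{\otimes k}$, so
$$\|\mathbb E\,K^{\otimes k}\|\le\sum_\pi c_\pi=(e_1^{\otimes k})^\dagger\big(\mathbb E\,K^{\otimes k}\big)e_1^{\otimes k}=\mathbb E\|G^\dagger e_1\|^{2k}=r^{\overline k}.$$
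The last step holds because $G^\dagger e_1$ is a standard Gaussian vector in $\mathbb C^r$. ∎

**Lemma 12.** *If an $m$-copy test accepts with probability $\alpha$ in the planted experiment and $\beta$ in the null experiment, then*
$$\alpha^2\le e^{m^2/r}\beta .$$

*Proof.* For any $v\in\mathbb C^n$, define
$$f(v,P)=\sum_z a_z(P)\operatorname{Tr}\big(M_z(vv^\dagger)^{\otimes m}\big).$$
This is the acceptance probability when $\|v\|=1$, and it is homogeneous of degree $2m$ in $v$. Also define
$$N_z=\frac{m!}{n^{\overline m}}\,\Pi^{(m)}M_z\Pi^{(m)}\succeq0,\qquad q_z=\operatorname{Tr}(N_z).$$

*The null experiment.* By Fact 4, $\mathbb E(\phi\phi^\dagger)^{\otimes m}=m!\,\Pi^{(m)}/n^{\overline m}$, so $q_z$ is the probability of outcome $z$. Since $\phi$ is independent of $P$,
$$\sum_zq_z=1,\qquad\beta=\sum_zq_z\,\mathbb E\,a_z(P).\tag{2}$$

*The planted experiment.* Let $x$ be a standard Gaussian vector in $\mathbb C^r$, independent of $G$. We compute $\mathbb Ef(Gx,P)$ in two ways.

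First fix $x$, and write $x=\|x\|Ue_1$ with $U$ unitary. The matrix $GU$ has the same distribution and the same column space as $G$. So $(Gx,P)$ is distributed as $(\|x\|g_1,P)$. Rescaling $g_1$ does not change $P$, so $\|g_1\|$ is independent of the pair $(g_1/\|g_1\|,P)$. By homogeneity,
$$\mathbb Ef(Gx,P)=\mathbb E\|x\|^{2m}\cdot\mathbb E\|g_1\|^{2m}\cdot\alpha=r^{\overline m}\,n^{\overline m}\,\alpha .$$

Now fix $G$ instead. Applying $G^{\otimes m}$ commutes with permuting the tensor factors, so Fact 4(b) gives
$$\mathbb E_x(Gxx^\dagger G^\dagger)^{\otimes m}=m!\,\Pi^{(m)}K^{\otimes m}\Pi^{(m)} .$$
Substituting this into $f$ and comparing the two computations, we find
$$r^{\overline m}\,\alpha=\sum_z\mathbb E\Big[a_z(P)\operatorname{Tr}\big(N_zK^{\otimes m}\big)\Big].\tag{3}$$

*The second moment.* The measurement is made before $P$ is revealed, so $N_z$ does not depend on $G$. Lemma 11 therefore gives
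$$\mathbb E\Big[\operatorname{Tr}\big(N_zK^{\otimes m}\big)^2\Big]=\operatorname{Tr}\big((N_z\otimes N_z)\,\mathbb E\,K^{\otimes2m}\big)\le q_z^2\,r^{\overline{2m}} .$$
Apply Cauchy–Schwarz to each term of (3), using $a_z^2\le a_z$. Then apply it to the sum over $z$, using (2). This yields
$$r^{\overline m}\,\alpha\le\sqrt{r^{\overline{2m}}}\;\sum_zq_z\sqrt{\mathbb E\,a_z(P)}\le\sqrt{r^{\overline{2m}}\,\beta}.$$
The lemma follows because
$$\frac{r^{\overline{2m}}}{(r^{\overline m})^2}=\prod_{j=0}^{m-1}\left(1+\frac m{r+j}\right)\le e^{m^2/r}.\qquad∎$$

#### 4.2.2 Classical shadows for the hidden subspace test

**Theorem 13.** *If $26L\le B\le d$, then $\mathsf{Shadows}(B,\epsilon,\delta)\ge\sqrt{BL}/(29\epsilon)$.*

*Proof.* Set $r=\lfloor B/13\rfloor$ and $n=12r$. Then $r\ge B/26\ge L$ and $n<B\le d$. Identify $\mathbb C^n$ with the span of $e_1,\dots,e_n$ in $\mathbb C^d$, and let $I_n$ be the projector onto it. For $(\phi,P)$ drawn from either experiment, define
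$$\psi=\sqrt{1-2\epsilon}\;e_d+\sqrt{2\epsilon}\;\phi,\qquad O=2P-I_n .$$
We have $\|O\|=1$ and $\operatorname{Tr}(O^2)=n$, so $O\in\mathrm{Obs}(B)$. Its expectation is
$$\psi^\dagger O\psi=2\epsilon\,\big(2\|P\phi\|^2-1\big).$$
Run a valid $s$-copy protocol, with POVM $\{M_z\}$, on $\psi$ and $O$. Accept if $E>\epsilon$. Let $\alpha$ and $\beta$ be the acceptance probabilities in the planted and null experiments.

*The protocol separates the experiments.* In the planted experiment, $\psi^\dagger O\psi=2\epsilon$, so $\alpha\ge1-\delta$. In the null experiment, $\psi^\dagger O\psi\le0$ unless $\|P\phi\|^2>1/2$. Given $P$, the vector $Pg_0$ is a standard Gaussian vector in an $r$-dimensional space. Markov's inequality and Fact 4(a) therefore give
$$\Pr\big[\|P\phi\|^2>\tfrac12\big]\le2^r\,\mathbb E\|P\phi\|^{2r}=2^r\,\frac{r^{\overline r}}{n^{\overline r}}\le\left(\frac{4r}n\right)^r=3^{-r}\le\delta .$$
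Hence $\beta\le2\delta$.

*The protocol is a mixture of tests.* For $S\subseteq[s]$ with $|S|=m$, let $J_S\colon(\mathbb C^n)^{\otimes m}\to(\mathbb C^d)^{\otimes s}$ place its input in the positions $S$ and put $e_d$ in the others. These maps are isometries with orthogonal ranges. So $V_m=\binom sm^{-1/2}\sum_{|S|=m}J_S$ is also an isometry, and
$$\psi^{\otimes s}=\sum_{m=0}^s\sqrt{b_m}\;V_m\phi^{\otimes m},\qquad b_m=\binom sm(2\epsilon)^m(1-2\epsilon)^{s-m}.$$
In both experiments, $(e^{i\theta}\phi,P)$ has the same distribution as $(\phi,P)$. Averaging over $\theta$ removes the cross terms between different values of $m$. We may thus replace $(\psi\psi^\dagger)^{\otimes s}$ by $\sum_mb_mV_m(\phi\phi^\dagger)^{\otimes m}V_m^\dagger$, which shows that
$$\alpha=\sum_mb_m\alpha_m,\qquad\beta=\sum_mb_m\beta_m .$$
Here $\alpha_m$ and $\beta_m$ are the acceptance probabilities of the $m$-copy test with POVM $\{V_m^\dagger M_zV_m\}_z$ and the same acceptance rule.

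*Counting copies.* The binomial distribution $(b_m)$ has mean $2\epsilon s$, so it puts weight at most $1/2$ on $m>4\epsilon s$. By Lemma 12 and concavity of the square root,
$$\frac12-\delta\le\sum_{m\le4\epsilon s}b_m\alpha_m\le e^{8\epsilon^2s^2/r}\sum_mb_m\sqrt{\beta_m}\le e^{8\epsilon^2s^2/r}\sqrt{2\delta}.$$
Since $\delta\le1/100$, squaring gives $e^{16\epsilon^2s^2/r}\ge1/(10\delta)\ge\delta^{-1/2}$. Therefore $\epsilon^2s^2\ge rL/32\ge BL/832$, and $832<29^2$. ∎

*Proof of Theorem 8.* If $B\ge26L$, combine Theorems 9 and 13. If $B<26L$, then $\sqrt{BL}/\epsilon\le2L/\epsilon^2$, so Theorem 9 alone suffices. ∎

Theorems 5 and 8 together prove Theorem 3.

## 5 Open Problems

First, does the argument extend to the full lower bound of [9], which allows mixed states and many observables? Lemma 11 keeps only the largest eigenvalue of $\mathbb E\,K^{\otimes k}$, which is attained on the symmetric subspace. Copies of a mixed state are not confined to that subspace, so a finer estimate seems necessary.

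Second, the communication arguments of [2, 6] also bound the number of bits in a classical shadow, even when the state is known exactly. Our proof bounds only the number of copies. Is there an equally elementary proof of the bound on bits?
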